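# Phase-Efficient Programmable Photonics with Fabrication Errors: A Planar Bound and a Three-Dimensional Construction

Claude

*Autonomous unpublished manuscript*

**An error-free $N$-mode interferometer can realize a random unitary with total phase shift $O(N^{3/2})$, or $O(1/\sqrt N)$ per phase shifter. We ask whether this scaling survives fabrication errors in lossless feedforward circuits whose errors are known to the programmer. The answer depends on geometry. Suppose every two-mode cell, crossings included, has an independent random error of fixed depolarizing strength. Then any planar circuit with $O(N^2)$ cells and depth $O(N)$ needs expected total phase $\Omega(N^2)$, even at 25% matrix error, and recovering $O(N^{3/2})$ in the plane takes $\Omega(N^{5/2}/\log^2N)$ cells. In three dimensions, a randomly designed nearest-neighbor mesh of depth $O(N\log^3N)$ realizes, with high probability, every unitary exactly, with total phase $O(N^{3/2})$ and every phase shift $O(1/\sqrt N)$. Its cells may have unitary errors of any size and correlation, provided these are independent of the random design. The corresponding random rectangular mesh in the plane needs depth $N^2$, up to logarithmic factors, to reach the same total phase.**

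---

The power, loss and footprint of a programmable photonic circuit depend strongly on how much phase its tunable elements must supply. Standard interferometer meshes [1, 2] use $N^2$ phase shifts of order one. Hamerly, Basani, Sludds, Vadlamani and Englund [3] showed that much less is needed. For Haar-random targets, their 3-MZI mesh has total phase about $3.01N^{3/2}$, and their entropy bound shows that a circuit with $N^2$ phase shifters needs at least about $0.98N^{3/2}$.

This saving relies on building each cell with precise phase offsets. If the offsets have random errors of fixed size, cancelling them one by one costs order $N^2$, and the advantage is lost. Ref. [3] leaves open whether low phase shift is compatible with error correction. Later work on reduced tuning range also identifies fabrication accuracy as its limit [4]. Existing error-tolerant meshes restore fidelity but do not economize phase [5, 6]. Circuits with dense random mixers are numerically robust [7], but require a full $N$-mode mixer in each layer.

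The underlying question is whether errors have to be cancelled at all. In this paper, we show that in compact planar circuits no architecture improves on the $N^2$ scaling of cancellation, whereas in three dimensions the tuning range can be far smaller than the errors. First, we prove a tradeoff between total phase and size for arbitrary planar layouts of noisy cells. Second, we prove exact universality with weak phase shifters for random meshes, at a depth set by the electrical resistance of their cross-section. Finally, we show that this depth is nearly optimal for the planar random mesh. Table 1 summarizes the results.

The physical mechanism is diffusion. Light is known to spread diffusively in an *unprogrammed* random mesh [8, 9], and the mixing of such meshes has been analyzed through two-photon random walks [10, 11]. Here the phases are chosen with full knowledge of the disorder, and we bound what it costs to overcome the diffusion.

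| Circuit | Cells $A$ | Total phase $\Phi$ |
|---|---|---|
| Error-free 3-MZI mesh [3] | $\approx N^2/2$ | $\approx3.01N^{3/2}$ |
| Any planar circuit of depth $O(N)$ with fixed noise in every cell (Thm. 1) | $O(N^2)$ | $\Omega(N^2)$ |
| Three-dimensional random mesh (Thm. 2) | $O(N^2\log^3N)$ | $O(N^{3/2})$ |
| Planar array of random blocks of width $b$ (Sec. 3.1) | $O(N^2b\log^2N)$ | $O(N^2/\sqrt b)$ |
| Planar rectangular random mesh (Thm. 3) | $\le cN^3/\log N$ | $\Omega\big(N^3/(\sqrt A\log^2N)\big)$ |

*Table 1: The first row and the lower bounds are averages over Haar-random targets. The other upper bounds hold for all targets at once, with high probability.*

## 1 Planar Phase Bound

This section proves a lower bound on the total phase of a noisy planar circuit. Sec. 1.1 sets up the model and states the bound, and Sec. 1.2 derives it. Throughout, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ are the Frobenius, trace and operator norms, and $\langle P,Q\rangle=\operatorname{tr}P^\dagger Q$. The letters $c,C$ denote positive absolute constants that may change from line to line.

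### 1.1 Definitions

*1. Circuit model.* A circuit has at least $N$ waveguides and $D$ layers. In each layer, some disjoint pairs of waveguides meet in *cells*. A cell is any lossless two-mode subcircuit, such as a coupler, a crossing or a Mach–Zehnder interferometer (MZI). There are $A$ cells in all. Any number of phase shifters $\psi_j$ may be placed on the waveguides or inside the cells. The full transfer matrix is $U$, and $B$ is its block between $N$ fixed inputs and $N$ fixed outputs. The total phase is $\Phi=\sum_j|\psi_j|$.

*2. Geometry.* A circuit has *thickness* $h$ if each waveguide has an integer lateral position, at most $h$ waveguides share a position, and every cell joins positions that differ by at most one. *Planar* means $h=1$. We write $X$ for the diagonal matrix of positions.

*3. Errors.* With all phase shifters at zero, cell $g$ has a random matrix $G_g\in U(2)$. The circuit is *$\sigma$-noisy*, for $0<\sigma\le1$, if these matrices are independent and

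$$\big\|\mathbb E\,G_gZG_g^\dagger\big\|^2\le(1-\sigma^2)\|Z\|^2\quad\text{for all traceless }2\times2\text{ matrices }Z.\tag{1}$$

In other words, the averaged cell shrinks the Bloch sphere along every axis. Its nominal design is arbitrary. For example, give the two phases of an MZI or 3-MZI independent Gaussian offsets of standard deviation $s$. These dephase the Bloch sphere about perpendicular axes, so Eq. (1) holds with $\sigma^2=1-e^{-s^2}\approx s^2$.

*4. Programming.* The target $V$ is Haar-distributed on $U(N)$ and independent of the errors. The setting $\psi$ may be any measurable function of $V$ and of all the errors.

**Theorem 1.** *Suppose a $\sigma$-noisy circuit of thickness $h\le N/4$ is programmed so that $\mathbb E\|B-V\|^2\le N/16$. Then*

$$\mathbb E\Phi+N\ \ge\ \frac{c\,\sigma^2N^4}{h^2A\,\ell^2},\qquad \ell=\log\Big(2+\frac{h^2AD}{\sigma^2N^3}\Big).\tag{2}$$

Fix $\sigma$ and $h$. If $A=O(N^2)$ and $D=O(N)$, then $\ell=O(1)$ and $\mathbb E\Phi=\Omega(N^2)$. For phase-offset errors this order is attained by an ordinary MZI mesh with full-range shifters. For larger circuits, we may assume $D\le A$ by merging layers that contain no cell into their neighbors. Eq. (2) then shows that $\mathbb E\Phi=O(N^{3/2})$ requires $A=\Omega(N^{5/2}/\log^2N)$.

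### 1.2 Deriving the Bound

We measure sideways motion on a length scale $d>0$ by the commutator with $Y=e^{iX/d}$. The proof has three steps: (1) each section of the circuit moves little light on this scale, (2) the motions of the sections bound the overall displacement, and (3) a random target requires a large displacement.

For an interval $I$ of layers, let $U_I$, $A_I$ and $\Phi_I$ be its transfer matrix, number of cells and total phase.

**Lemma 1.** *In a $\sigma$-noisy circuit, $\mathbb E\|[Y,U_I]\|^2\le16A_I/(\sigma d)^2+16\,\mathbb E\Phi_I$.*

*Proof.* Let $W$ be the matrix of the interval at $\psi=0$. Order its cells, and set $Q_0=Y$ and $Q_g=\mathbb E\,G_gQ_{g-1}G_g^\dagger$. By independence, the last of these is $Q=\mathbb E\,WYW^\dagger$. Hence

$$\varepsilon:=\mathbb E\|[Y,W]\|^2=2\operatorname{Re}\langle Y,Y-Q\rangle\ge\|Y\|^2-\|Q\|^2.$$

Let $z_g$ be the norm of the traceless part of the $2\times2$ block of $Q_{g-1}$ at cell $g$. Conjugation by $G_g$ preserves the space of such traceless blocks and its orthogonal complement. Eq. (1) therefore gives $\|Q_{g-1}\|^2-\|Q_g\|^2\ge\sigma^2z_g^2$, so $\sum_gz_g^2\le\varepsilon/\sigma^2$.

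The diagonal of $Q_{g-1}-Q_g$ is traceless, is supported on the cell, and has norm at most $2z_g$. The two entries of $Y$ on the cell differ by at most $1/d$. Thus $|\langle Y,Q_{g-1}-Q_g\rangle|\le\sqrt2\,z_g/d$, and

$$\varepsilon\le\frac{2\sqrt2}{d}\sum_gz_g\le\frac{2\sqrt2}{\sigma d}\sqrt{A_I\varepsilon}.$$

This gives $\varepsilon\le8A_I/(\sigma d)^2$.

Turning on shifter $j$ changes the transfer matrix by at most $|\psi_j|$ in trace norm. So for every setting, $\|U_I-W\|^2\le2\|U_I-W\|_1\le2\Phi_I$. The lemma follows from $\|[Y,U_I]\|^2\le2\|[Y,W]\|^2+8\|U_I-W\|^2$. ∎

Lemma 1 controls powers, but small amplitudes from different sections can add coherently. The next lemma shows that, in a nearest-neighbor circuit, this effect costs only a sum over time scales. It is a trace-norm version of the subdivision argument behind the Young integral [12].

**Lemma 2.** *Let $\Pi$ project onto the inputs, and let $k\ge1$. Pad the circuit with empty layers to a multiple of $2^k$. Let $\mathcal D_k$ be the set of dyadic intervals of layers with lengths $1,2,\dots,2^{k-1}$. For every realization of the errors and every setting,*

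$$\|[X,U]\Pi\|_1\le2dN\Big\lceil\frac D{2^k}\Big\rceil+\frac Ad+\frac d2\sum_{I\in\mathcal D_k}\|[Y,U_I]\|^2.\tag{3}$$

*Proof.* Let $U_t$ be the product of the first $t$ layers, and put $X_t=U_t^\dagger XU_t$ and $Y_t=U_t^\dagger YU_t$. For $I=(s,t]$, define $Z_I=Y_s^\dagger Y_t-1$. Then $\|Z_I\|=\|[Y,U_I]\|$. If $I'$ and $I''$ are the first and second halves of $I$, then $1+Z_I=(1+Z_{I'})(1+Z_{I''})$. Therefore

$$\|Z_I-Z_{I'}-Z_{I''}\|_1=\|Z_{I'}Z_{I''}\|_1\le\tfrac12\big(\|Z_{I'}\|^2+\|Z_{I''}\|^2\big).\tag{4}$$

Now consider layer $t$, with matrix $L$ and $A_t$ cells. On one cell, let $J$ be the traceless part of $X$ and let $J'=L^\dagger JL$. Both have operator norm at most $1/2$. On this cell,

$$Y^\dagger L^\dagger YL=e^{-iJ/d}e^{iJ'/d}=1+\tfrac id(J'-J)+(\text{remainder}).$$

By Taylor's theorem, the remainder has operator norm at most $1/(2d^2)$, and hence trace norm at most $1/d^2$. Waveguides outside the cells contribute nothing. It follows that

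$$\|X_t-X_{t-1}+id\,Z_{\{t\}}\|_1\le A_t/d.$$

Summing over $t$ shows that $X_D-X_0$ is within $A/d$ of $-id\sum_tZ_{\{t\}}$ in trace norm. Use Eq. (4) to merge these terms into intervals of length $2^k$, at a cost equal to the last term of Eq. (3). Each of the $\lceil D/2^k\rceil$ remaining terms has $\|Z_I\Pi\|_1\le2N$. Since $[X,U]=U(X_D-X_0)$, this proves Eq. (3). ∎

**Lemma 3.** *If $h\le N/4$ and $\mathbb E\|B-V\|^2\le N/16$, then $\mathbb E\|[X,U]\Pi\|_1\ge\tau:=N^2/(1152\,h)$.*

*Proof.* Sort the input positions as $a_1\le\dots\le a_N$ and the output positions as $b_1\le\dots\le b_N$. Let $m=\lceil N/3\rceil$, so that $r=N-2m+1\ge N/4\ge h$. Then

$$(b_{N-m+1}-a_m)+(a_{N-m+1}-b_m)\ge2\lfloor r/h\rfloor\ge N/(4h).$$

After reflecting the positions if necessary, we can therefore choose $m$ inputs and $m$ outputs such that every chosen output lies at least $N/(8h)$ beyond every chosen input.

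Let $B'$ and $V'$ be the corresponding blocks, and let $X_{\rm in}$ and $X_{\rm out}$ hold the positions of these ports. The matrix $K=X_{\rm out}B'-B'X_{\rm in}$ is a block of $[X,U]\Pi$, and $B'=\int_0^\infty e^{-sX_{\rm out}}Ke^{sX_{\rm in}}\,ds$. As $B'$ is a contraction,

$$\|B'\|^2\le\|B'\|_1\le(8h/N)\,\|[X,U]\Pi\|_1.$$

Finally, $\mathbb E\|V'\|^2=m^2/N\ge N/9$. Minkowski's inequality gives $\mathbb E\|B'\|^2\ge(\frac13-\frac14)^2N=N/144$. ∎

*Proof of Theorem 1.* The intervals of each length in $\mathcal D_k$ partition the circuit. Lemmas 1–3 therefore give

$$\tau\le2dN+\frac{2dND}{2^k}+\frac{9kA}{\sigma^2d}+8kd\,\mathbb E\Phi.$$

Choose $d=36kA/(\sigma^2\tau)$, which makes the third term $\tau/4$. The second term is at most $\tau/4$ once $2^k/k\ge288AND/(\sigma\tau)^2$, and this holds for some $k\le C\ell$. What remains is $\tau/2\le8kd(\mathbb E\Phi+N)$, that is,

$$\mathbb E\Phi+N\ge\frac{\sigma^2\tau^2}{576\,k^2A}.\qquad∎$$

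The target entered only through $\mathbb E\|V'\|^2\ge N/9$. The same bound thus holds for a circuit that only has to perform the discrete Fourier transform.

## 2 Recovering the Error-Free Scaling with Random Meshes

Theorem 1 weakens as the circuit gets thicker, because light has less far to diffuse. This section shows that a square cross-section removes the obstruction. We state a general result in Sec. 2.1, estimate the mixing of the mesh in Sec. 2.2, analyze one programming step in Sec. 2.3, and deduce exact universality in Sec. 2.4.

### 2.1 General Theory

Describe the cross-section by a connected graph on the $N$ waveguides, whose edges are divided into $\chi\le4$ matchings. Let $R\in[1,N]$ bound the effective resistance between any two vertices. This means that for every function $u$ and all vertices $a,b$,

$$|u(a)-u(b)|^2\le R\sum_{\text{edges }xy}|u(x)-u(y)|^2.\tag{5}$$

For a path we may take $R=N$. For the $\sqrt N\times\sqrt N$ grid we may take $R=O(\log N)$ [13].

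The layers of the *random mesh* cycle through the matchings. Each edge of the current matching carries an independent Haar-random cell. Each layer is followed by one phase shifter on every waveguide.

Fabrication errors do not change this distribution. Suppose the designed cells $G_g^0$ are independent and Haar-random, and the fabricated cells are $E_gG_g^0E_g'$. The unitary errors $(E_g,E'_g)_g$ may have any joint law that is independent of the design. Conditional on the errors, the fabricated cells are still independent and Haar-random. Appendix A obtains such cells, to sufficient accuracy, from ordinary couplers with phase and splitting errors.

**Theorem 2.** *Let $N$ exceed an absolute constant $N_0$, let $0<p<1$, and let $D\ge CNR\log N\log(N/p)$. With probability at least $1-p$, the random mesh of depth $D$ has the following property. For every $V\in U(N)$ there is a setting with*

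$$U(\psi)=V,\qquad\sum_j|\psi_j|\le CN^{3/2},\qquad\max_j|\psi_j|\le C/\sqrt N.$$

For the square grid and $p=1/N$, this is a nearest-neighbor three-dimensional mesh of depth $O(N\log^3N)$.

We work in the frame of the undriven mesh. Let $W_t$ be the product of its first $t$ layers. To the shifter $j=(t,a)$ on waveguide $a$ after layer $t$, assign the projector $P_j=v_jv_j^\dagger$, where $v_j=W_t^\dagger e_a$. Then

$$U(\psi)=W_D\tilde U,\qquad\tilde U=e^{i\Psi_D}\cdots e^{i\Psi_1},\qquad\Psi_t=\sum_a\psi_{t,a}P_{t,a}.$$

It suffices to show that $\tilde U$ can take every value. For an interval $J$ of layers, write $\Psi_J=\sum_{t\in J}\Psi_t$, and write $\tilde U_J$ for the corresponding product. We write $j\in J$ for the shifters of these layers.

### 2.2 Two-Photon Mixing

Second moments of the mesh are described by two photons, as in Refs. [10, 11]. Let $\Omega$ be the occupation-number basis of either the symmetric or the antisymmetric two-particle space. For a given layer, put two basis states in the same *class* if they have the same number of particles in each cell and in each idle waveguide. A class has at most four elements.

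By Schur's lemma, conjugating a diagonal operator by layer $t$ and taking the mean averages its entries over each class. This averaging is an orthogonal projection $\Pi_t$ on $\ell^2(\Omega)$.

**Lemma 4.** *(a) There is $T_0\le CNR\log N$ such that any product of $T_0$ consecutive $\Pi_t$, in forward or reverse order, is within $N^{-100}$ in operator norm of the projection onto constants.*

*(b) For every interval $J$ of $|J|$ layers,*

$$\mathbb E\sum_{j,l\in J}\Big(\langle P_j,P_l\rangle-\frac1N\Big)^2\le|J|^2+CNR|J|.$$

*Proof.* Define the energy $\mathcal E(u)=\sum_{t=1}^\chi\|(1-\Pi_t)u\|^2$. Regard $u\in\ell^2(\Omega)$ as a symmetric function $u(a,b)$ of two vertices. In the antisymmetric case, extend it by $u(a,a)=u(a,a')$ for a fixed neighbor $a'$ of $a$. We claim that

$$\sum_a\sum_{\text{edges }xy}|u(a,x)-u(a,y)|^2\le C\mathcal E(u).\tag{6}$$

Two basis states that differ by one move along an edge lie in the same class for that edge's matching. This accounts for all terms except those involving the added diagonal values. For those, $\{a,a'\}$ is joined to $\{a,y\}$ by two moves through $\{y,a'\}$. Degrees are at most four, so each move is used boundedly often. This proves Eq. (6).

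Applying Eq. (5) in each variable now gives

$$\|u\|^2\le CNR\,\mathcal E(u)\quad\text{whenever }u\text{ has mean zero}.\tag{7}$$

Consider the recursion $u_t=\Pi_t(u_{t-1}+f)$ for real functions, and let $\delta_t=\|(1-\Pi_t)(u_{t-1}+f)\|$. Then

$$\|u_t\|^2+\delta_t^2=\|u_{t-1}\|^2+2\langle f,u_{t-1}\rangle+\|f\|^2.\tag{8}$$

Also $\Pi_su_s=u_s$ and $\|u_s-u_{s-1}\|\le\delta_s+\|f\|$. Hence, for $t\ge\chi$,

$$\mathcal E(u_t)\le\sum_{t-\chi<s\le t}\|u_t-u_s\|^2\le C\Big(\|f\|^2+\sum_{t-\chi<s\le t}\delta_s^2\Big).\tag{9}$$

For (a), take $f=0$ and let $u_0$ have mean zero. Eqs. (7)–(9) give $\|u_t\|^2\le CNR(\|u_{t-\chi}\|^2-\|u_t\|^2)$. So $\|u_t\|$ decays exponentially at rate $c/(NR)$, which proves (a).

For (b), we use a variance estimate of Kipnis–Varadhan type [14]. Work in the symmetric space, and let $f$ be the indicator of the $N$ doubly occupied states minus its mean $2/(N+1)$. Then $\|f\|^2\le N$. By Eqs. (5) and (6),

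$$\langle f,u\rangle=\frac1{N+1}\sum_{a,b}\big(u(a,a)-u(a,b)\big)\le C\sqrt{NR\,\mathcal E(u)}.\tag{10}$$

Number the layers of $J$ as $0,\dots,|J|-1$. Run the recursion with $u_s=0$ and $\delta_s=0$ for $s\le0$, so that Eq. (9) holds for all $t$. Put

$$S=\sum_{t\in J}\langle f,u_t\rangle=\sum_{s<t}\langle f,\Pi_t\cdots\Pi_{s+1}f\rangle.$$

Summing Eq. (8) gives $\sum_t\delta_t^2\le2S+N|J|$. If $S>0$, Eqs. (9) and (10) and the Cauchy–Schwarz inequality give $S^2\le CNR|J|(S+N|J|)$. In all cases, then, $S\le CNR|J|$.

For $W=W_tW_s^\dagger$, the probability that two photons go from waveguide $b$ to waveguide $a$ is $|W_{ab}|^4$. So the ordered pair of layers $(s,t)$ with $s<t$ contributes

$$\mathbb E\sum_{a,b}|W_{ab}|^4-1=\langle f,\Pi_t\cdots\Pi_{s+1}f\rangle+\frac{2N}{N+1}-1$$

to the sum in (b), as does $(t,s)$. Each pair with $s=t$ contributes $N-1$. Adding these terms proves (b). ∎

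### 2.3 One Programming Stage

A *stage* consists of $T_0$ undriven layers followed by a window $I$ of $T$ layers. Here $T$ is the least power of two with $T\ge NR\log N$. In each window we take one gradient step toward the target.

To measure progress, let $\rho(Z)$ be the minimum of $\|H\|^2$ over Hermitian $H$ such that $e^{iH}$ equals the unitary $Z$ up to a global phase. A minimizer is traceless and has $\|H\|_{\rm op}\le\pi$. The map $H\mapsto e^{iH}$ does not increase path lengths, so the geodesic distance from $e^{-iK}$ to $e^{iH}$ is at most $\|H+K\|$. Hence

$$\rho(e^{iK}e^{iH})\le\|H+K\|^2\quad\text{for Hermitian }H,K.\tag{11}$$

**Lemma 5.** *Let $H$ be traceless, Hermitian, and determined by the cells before the stage. With conditional probability at least $c$, the window has a setting for which*

$$\max\big\{\rho(\tilde U_Ie^{iH}),\ \|H+\Psi_I\|^2\big\}\le(1-c)\|H\|^2,$$

$$\operatorname{tr}\Psi_I=0,\qquad\sum_j|\psi_j|\le CN\|H\|,\qquad\max_j|\psi_j|\le C\|H\|/N.$$

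*Proof.* Condition on the earlier cells and absorb their product into $H$. Set

$$\psi_j=-\gamma\langle P_j,H\rangle,\qquad\gamma=\kappa(N+1)/T,$$

where $\kappa$ is a small absolute constant. Each layer's projectors sum to the identity, so

$$\Psi_J=-\gamma\,\Gamma_JH,\qquad\Gamma_JH:=\sum_{j\in J}\langle P_j,H\rangle\Big(P_j-\frac1N\Big).$$

As an operator on traceless Hermitian matrices, $\Gamma_J$ has trace $(N-1)|J|$. The trace of $\Gamma_J^2$ is the sum in Lemma 4(b). Let $Q=\sum_J\|\Psi_J\|^2$, summed over all dyadic subintervals $J$ of $I$, including $I$ itself.

*1. Second moments.* Let $S$ be the matrix of the $T_0$ undriven layers. Its law is invariant under multiplication by diagonal unitaries on either side. This phase averaging removes the off-diagonal entries of $H\otimes H$ in the symmetric and antisymmetric occupation bases. By Lemma 4(a), $\mathbb E(SHS^\dagger)^{\otimes2}$ is then within $N^{-100}\|H\|^2$ of its value for Haar-random $S$.

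Given the window, $\langle H,\Psi_I\rangle$ and $Q$ are quadratic forms in $SHS^\dagger$ whose coefficient matrices have norm at most $N^{12}$. Up to errors $o(1)\|H\|^2$, we may therefore compute their means with $SHS^\dagger$ isotropic in its $(N^2-1)$-dimensional space. This gives

$$\mathbb E\langle H,\Psi_I\rangle=-(\kappa+o(1))\|H\|^2,$$

$$\mathbb EQ\le\frac{\gamma^2\|H\|^2}{N^2-1}\big(2T^2+CNRT\log(2T)\big)+o(1)\|H\|^2\le(C\kappa^2+o(1))\|H\|^2.$$

*2. Nonlinear terms.* For Hermitian $K,K'$, the standard Trotter bound gives

$$\|e^{iK}e^{iK'}-e^{i(K+K')}\|_1\le\tfrac12\|[K,K']\|_1\le\tfrac12\big(\|K\|^2+\|K'\|^2\big).$$

Merging dyadic intervals yields $\|\tilde U_I-e^{i\Psi_I}\|_1\le Q/2$. So $\tilde U_I=e^{i\Theta}e^{i\Psi_I}$ with $\|\Theta\|_{\rm op}\le\pi$ and $\|\Theta\|_1\le Q$.

Applying Eq. (11) to a minimizer for $Z$ gives $\rho(e^{i\Theta}Z)\le\rho(Z)+3\pi\|\Theta\|_1$. Hence both quantities in the maximum in the lemma are at most

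$$q:=\|H+\Psi_I\|^2+3\pi Q.$$

By step 1, $\mathbb Eq\le(1-2\kappa+C\kappa^2+o(1))\|H\|^2$. This is at most $(1-\kappa)\|H\|^2$ for small $\kappa$ and large $N$. By Markov's inequality, $q\le(1-\kappa/2)\|H\|^2$ with probability at least $\kappa/2$.

*3. Total phase.* We have $\sum_j\psi_j^2=-\gamma\langle H,\Psi_I\rangle$. The window has $NT$ shifters, so Cauchy–Schwarz gives $\mathbb E\sum_j|\psi_j|\le C\kappa N\|H\|$. With a suitable constant, the claimed bound on the sum fails with probability at most $\kappa/8$.

*4. Largest phase.* Each $v_j$ equals $S^\dagger w$ for a unit vector $w$ independent of $S$. We couple $v_j$ to a uniformly random unit vector.

A Haar cell replaces the intensities $(y_a,y_b)$ by $(\xi,1-\xi)(y_a+y_b)$, with $\xi$ uniform on $[0,1]$. This is the energy-exchange model of Ref. [15]. The intensities of $S^\dagger w$ thus have the law of $\mathcal Ly$, where $y$ lists the intensities of $w$ and $\mathcal L$ is a random *linear* map independent of $y$.

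For every probability vector $y$, the quantity $\mathbb E\|\mathcal Ly\|^2$ is a probability of double occupation. By Lemma 4(a), it is within $N^{-99}$ of $2/(N+1)$. The parallelogram identity, applied to $y$, $y'$ and $(y+y')/2$, then gives $\mathbb E\|\mathcal Ly-\mathcal Ly'\|^2\le8N^{-99}$.

Take $y'$ to be the intensities of an independent uniform unit vector; their law is preserved by $\mathcal L$. Attach the same independent uniform phases to $\mathcal Ly$ and $\mathcal Ly'$. This couples $v_j$ to a uniform unit vector $v'$ with

$$\mathbb E\|v_j-v'\|^2\le\mathbb E\sum_a|(\mathcal Ly-\mathcal Ly')_a|\le N^{-40}.$$

Let $\lambda_a$ be the eigenvalues of $H$. Since they sum to zero, $v'^\dagger Hv'$ has the law of $\sum_a\lambda_a(\zeta_a-1)/\sum_a\zeta_a$, with independent standard exponentials $\zeta_a$. By Bernstein's inequality, $|v'^\dagger Hv'|\le C\|H\|\log N/N$ except with probability $N^{-10}$. A union bound over the $NT\le N^4$ shifters gives

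$$\max_j|\psi_j|\le C\gamma\|H\|\log N/N\le C\|H\|/N$$

with probability $1-o(1)$. All conclusions therefore hold together with probability at least $\kappa/4$. ∎

### 2.4 Exact Universality

*Proof of Theorem 2.* Form three consecutive sections of $C\log(N/p)$ stages each, and leave any remaining layers undriven. The first two sections will approximate the target, and the third will remove the remaining error.

*1. One section approximates most targets.* Fix a target $\tilde V$ and start with the residual $Z=\tilde V^\dagger$. At each stage, apply Lemma 5 to a minimizer $H$ for $\rho(Z)$. If the stage succeeds, use its setting and replace $Z$ by $\tilde U_IZ$. Otherwise leave the stage undriven.

The number of successes dominates a binomial variable with success probability $c$. So, except with probability $p/(10N^2)$, the section reduces $\|H\|$ by a factor of at least $N^{10}$.

Initially $\|H\|\le\pi\sqrt N$, and $\|H\|$ falls geometrically along the successful stages. The total phase is therefore at most $CN^{3/2}$, and each phase is at most $C/\sqrt N$. The remaining global phase can be spread evenly over one window. This adds at most $\pi/T$ per shifter and $\pi N$ in total.

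The section thus comes within $N^{-9}$ of $\tilde V$. By Fubini's theorem and Markov's inequality, except with probability $p/5$ it does so for a set of targets of Haar measure greater than $1/2$.

*2. Two sections approximate all targets.* Let $\mathcal S_1$ and $\mathcal S_2$ be these sets for the first two sections. For any $\tilde V$, the sets $\mathcal S_2$ and $\tilde V\mathcal S_1^{-1}$ both have measure greater than $1/2$, so they intersect. The two sections together therefore come within $2N^{-9}$ of every unitary.

*3. The third section covers a neighborhood of the identity.* Write $\Psi(\psi)=\sum_j\psi_jP_j$ for this section. Choose an orthonormal basis $H_\alpha$ of the Hermitian matrices that contains $1/\sqrt N$ times the identity. That element is exactly $\Psi(\psi)$ for a uniform phase on one layer.

For each of the other elements, run the procedure of step 1 from $H=-H_\alpha$, now with the linear update $H\mapsto H+\Psi_I$. Except with total probability $p/10$, we obtain settings $\psi^\alpha$ of total phase at most $CN$ with $\|\Psi(\psi^\alpha)-H_\alpha\|\le N^{-10}$.

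Extend $H_\alpha\mapsto\psi^\alpha$ to a linear map $H\mapsto\psi(H)$. Then

$$\sum_j|\psi_j(H)|\le CN^2\|H\|,\qquad\|\Psi(\psi(H))-H\|\le N^{-9}\|H\|.$$

For a setting of small total phase $\phi$, expanding the product gives $\|{-i}\log\tilde U-\Psi(\psi)\|\le C\phi^2$. On the ball $\|H\|\le r:=N^{-5}$, the continuous map $F(H)=-i\log\tilde U(\psi(H))$ therefore satisfies $\|F(H)-H\|\le r/2$.

If $\|K\|\le r/2$, the map $H\mapsto K+H-F(H)$ sends this ball into itself. Brouwer's fixed-point theorem gives an $H$ with $F(H)=K$. So the third section realizes every unitary within $r/\pi$ of the identity, with total phase at most $CN^{-3}$. This removes the error left by step 2. ∎

## 3 Random Meshes in the Plane

For a path, Theorem 2 gives total phase $O(N^{3/2})$ at depth $O(N^2\log^2N)$. Errors can thus be tolerated in the plane at polynomial cost. This section first constructs circuits of intermediate size. It then shows that the quadratic depth is necessary, up to logarithms, for the rectangular random mesh.

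### 3.1 Trading Size for Phase

Let $N_0\le b\le N/2$. Divide the waveguides into $m=\lfloor N/b\rfloor$ consecutive blocks of width $b$, adding the remainder to the last block. Block elimination, as in the Reck scheme [1], writes any unitary as a product of $m(m-1)/2$ unitaries on adjacent pairs of blocks, in a fixed order.

Realize each factor by a planar random mesh, using Theorem 2 with $p=N^{-3}$. Each takes $O(b^3\log^2N)$ cells and total phase $O(b^{3/2})$. With probability at least $1-1/N$, the resulting planar circuit realizes every unitary exactly, with

$$A=O(N^2b\log^2N),\qquad\Phi=O(N^2/\sqrt b).\tag{12}$$

### 3.2 A Stronger Bound for the Rectangular Mesh

**Theorem 3.** *Let $N\ge N_0$. Consider the random mesh on a path, with layers alternating between odd and even edges, and with $A\le cN^3/\log N$ cells. If it is programmed as in Sec. 1.1 so that $\mathbb E\|U-V\|^2\le N/16$, then*

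$$\mathbb E\Phi\ge\frac{cN^3}{\sqrt A\,\log^2N}.$$

*In particular, total phase $O(N^{3/2})$ requires depth $\Omega(N^2/\log^4N)$ in this mesh.*

*Proof.* We strengthen Lemma 1. The idea is that fast transport is so unlikely for each fixed setting that the inexpensive settings are too few to produce it.

*1. An exponential moment.* Fix an interval $I$ and a setting that does not depend on the cells. Let $M_0=e^{-X/d}$, where $X=\operatorname{diag}(1,\dots,N)$. Evolve $M_0$ by conjugation through $I$, and call the current matrix $M$. Let $\Delta_x$ denote the leading $x\times x$ minor, and define

$$\eta_x=\log\Delta_x(M_0)-\log\Delta_x(M).$$

Then $\eta_0=\eta_N=0$. Also $\eta_x\ge0$, because $\Delta_x(M_0)$ is the product of the $x$ largest eigenvalues.

Phase shifters change none of these minors, and a cell on $(x,x+1)$ changes only $\Delta_x$. Its new value is $\Delta_{x-1}\,u^\dagger\Sigma u$. Here $u$ is a uniform unit vector in $\mathbb C^2$, and $\Sigma$ is the $2\times2$ Schur complement with $\det\Sigma=\Delta_{x+1}/\Delta_{x-1}$.

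The number $u^\dagger\Sigma u$ is uniform between the eigenvalues of $\Sigma$. This gives the classical identity $\mathbb E(u^\dagger\Sigma u)^{-2}=1/\det\Sigma$. Conditional on the earlier cells, we obtain

$$\mathbb E\,e^{2\eta_x^{\rm new}}=e^{\eta_{x-1}+\eta_{x+1}+1/d}.$$

Let $F_t$ be the sum of the $\eta_x$ just updated by layer $t$, with $F_t=0$ before the interval. Each other $\eta_x$ is counted in $F_{t-1}$ and neighbors at most two cells of layer $t$. So $\mathbb E[e^{2F_t}\mid\text{earlier layers}]\le e^{2F_{t-1}+A_t/d}$.

At the end of $I$, the sum $F=\sum_x\eta_x$ equals the sum of the last two $F_t$. By Cauchy–Schwarz,

$$\mathbb E\,e^F\le e^{A_I/d}.\tag{13}$$

*2. $F$ controls transport.* Write $W=U_I$ and $[x]=\{1,\dots,x\}$. The Cauchy–Binet formula gives

$$e^{-\eta_x}=\sum_{|S|=x}|\det W_{[x],S}|^2e^{-\alpha(S)/d},\qquad\alpha(S)=\sum_{j\in S}j-\sum_{j\le x}j.$$

We have $\alpha(S)\ge\sum_{j\in S}(j-x)_+$. Insert this bound, apply Cauchy–Binet again, and use $\det(1-K)\le e^{-\operatorname{tr}K}$ for $0\le K\le1$. The result is

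$$\eta_x\ge\sum_{i\le x<j}|W_{ij}|^2\big(1-e^{-(j-x)/d}\big).$$

Complementary minors of a unitary have equal modulus, and $\alpha(S)\ge\sum_{j\notin S}(x+1-j)_+$. The same argument therefore gives

$$\eta_x\ge\sum_{j\le x<i}|W_{ij}|^2\big(1-e^{-(x+1-j)/d}\big).$$

Sum both bounds over $x$. An entry with $|i-j|=r$ receives the weight

$$\sum_{s=1}^r(1-e^{-s/d})\ge\frac d4\min\Big(1,\frac{r^2}{d^2}\Big)\ge\frac d{16}\,|e^{ir/d}-1|^2.$$

Hence

$$\|[Y,U_I]\|^2\le32F/d.\tag{14}$$

*3. Settings that depend on the cells.* We use Maurey's randomized rounding argument [16]. Let $n\le N^3$ be the number of shifters in $I$, and put $\delta=\sqrt{\log N/d}$. Write $F(\psi)$ for the value of $F$ at the setting $\psi$, and $|\nu|=\sum_j|\nu_j|$. Define

$$\Xi=\log\sum_{\nu\in\mathbb Z^n}(3n)^{-|\nu|}e^{F(\delta\nu)}.$$

The weights sum to at most $e$. Eq. (13) and Jensen's inequality thus give $\mathbb E\,\Xi\le1+A_I/d$. Moreover, $F(\delta\nu)\le\Xi+|\nu|\log(3n)$ for every $\nu$.

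Now fix the cells and take any setting $\psi$. Round each $\psi_j$ independently and without bias to one of the two adjacent multiples of $\delta$. Call the result $\psi'$, and let $\mathbb E'$ average over the rounding. Then $\mathbb E'|\psi'_j|=|\psi_j|$ and $\operatorname{Var}\psi'_j\le\delta|\psi_j|$. It follows that $|\mathbb E'e^{i\psi_j'}-e^{i\psi_j}|\le\delta|\psi_j|/2$.

The transfer matrix is affine in each $e^{i\psi_j}$. Replacing these factors by their means one at a time gives $\|\mathbb E'U_I(\psi')-U_I(\psi)\|_1\le\delta\Phi_I/2$. By unitarity,

$$\mathbb E'\|U_I(\psi')-U_I(\psi)\|^2=2\operatorname{Re}\big\langle U_I(\psi),\,U_I(\psi)-\mathbb E'U_I(\psi')\big\rangle\le\delta\Phi_I.$$

Apply Eq. (14) to $\psi'$ and average over the rounding. For every $\psi$, we get

$$\|[Y,U_I(\psi)]\|^2\le\frac{64}d\Big(\Xi+\frac{\Phi_I\log(3n)}\delta\Big)+8\delta\Phi_I.$$

Every nonempty interval has $A_I\ge N/4$. So for $d\le N$,

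$$\mathbb E\|[Y,U_I]\|^2\le C\Big(\frac{A_I}{d^2}+\sqrt{\frac{\log N}d}\;\mathbb E\Phi_I\Big).\tag{15}$$

*4. Combining the sections.* Use Lemmas 2 and 3 with $2^k\ge D$ and $k\le C\log N$, and insert Eq. (15). This gives

$$\tau\le2dN+C\log N\Big(\frac Ad+\sqrt{d\log N}\;\mathbb E\Phi\Big),\qquad\tau=N^2/1152.$$

Choose $d=C'A\log N/N^2$, with $C'$ large enough that the term containing $A/d$ is at most $\tau/4$. The hypothesis on $A$ ensures that $d\le N$ and $2dN\le\tau/4$. The last term must then be at least $\tau/2$, which is the claimed bound. The depth bound follows from $A\le ND/2$. ∎

## 4 Conclusion

Whether phase efficiency survives fabrication errors depends on how the waveguides are connected. With fixed independent noise in every cell, planar circuits of conventional size and depth need total phase of order $N^2$, whatever their design. A bounded number of stacked waveguide planes does not change this. With a square cross-section, the error-free $N^{3/2}$ scaling returns at a polylogarithmic cost in size. In that mesh, phase shifters of range $O(1/\sqrt N)$ suffice for every unitary, even when the errors are of order one.

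These results are asymptotic, and they assume lossless components and exact calibration. The planar bound also requires crossings to be noisy. If crosstalk-free crossings are available, the three-dimensional mesh can be drawn in the plane, and Theorem 1 does not apply.

Two gaps remain. First, over all planar layouts of random cells, the least size that permits total phase $O(N^{3/2})$ is located only between $N^{5/2}$ and $N^3$, up to logarithms. Eq. (12) and Theorem 3 both follow the curve $\Phi^2A\approx N^6$, but Theorem 3 covers only the full rectangular mesh. Second, for small errors at conventional size, Theorem 1 gives about $\sigma^2N^2$ up to logarithms in $\sigma$, while cancelling Gaussian offsets costs about $\sigma N^2$. We expect the larger value to be correct in both cases for Gaussian errors, but have not proved this.

## Appendix A: Random Cells from Imperfect Couplers

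Build each cell from $L$ nominally 50:50 couplers in series. Before, between and after the couplers, give each arm a designed phase, chosen independently and uniformly. Let fabrication add arbitrary phase errors and move the power splitting ratios $r_1,\dots,r_L$ anywhere in $[1/4,3/4]$. Assume only that these errors are independent of the designed phases.

Conditional on the errors, the cells are independent, and the fabricated phases are still independent and uniform. Averaging over the phases annihilates every irreducible representation of $U(2)$ except those of integer spin $l$ on which global phases act trivially. In each of these it projects onto the vector of zero weight. The matrix element of coupler $i$ on that vector is the Legendre polynomial $P_l(\cos\theta_i)$, where $\cos\theta_i=2r_i-1$.

By the Peter–Weyl theorem, the squared $L^2$ distance between the density of the cell and the Haar density is

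$$\sum_{l\ge1}(2l+1)\prod_{i=1}^LP_l(\cos\theta_i)^2.$$

Bernstein's bound for Legendre polynomials states that $P_l(\cos\theta)^2\le2/(\pi l\sin\theta)$ [17, Thm. 7.3.3]. Here $\sin\theta_i\ge\sqrt3/2$, so each factor is at most $3/(4l)$. For $L\ge3$, the sum is at most $C(3/4)^L$.

With $L=O(\log(A/p))$, the whole mesh is therefore within total variation distance $p$ of the random mesh of Sec. 2.1. Theorem 2 then holds for it with failure probability $2p$. In three dimensions, with $p=1/N$, this uses $O(N^2\log^4N)$ couplers.

## References

[1] M. Reck, A. Zeilinger, H. J. Bernstein and P. Bertani, "Experimental realization of any discrete unitary operator," *Phys. Rev. Lett.* 73, 58 (1994).

[2] W. R. Clements et al., "Optimal design for universal multiport interferometers," *Optica* 3, 1460 (2016).

[3] R. Hamerly, J. R. Basani, A. Sludds, S. K. Vadlamani and D. Englund, "Towards the information-theoretic limit of programmable photonics," arXiv:2408.09673.

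[4] S. A. Fldzhyan, S. S. Straupe and M. Yu. Saygin, "Perturbative photonic matrix-vector multiplication with reduced phase-shift range," arXiv:2606.02451.

[5] S. Bandyopadhyay, R. Hamerly and D. Englund, "Hardware error correction for programmable photonics," arXiv:2103.04993.

[6] R. Hamerly, S. Bandyopadhyay and D. Englund, "Asymptotically fault-tolerant programmable photonics," arXiv:2109.05367.

[7] M. Yu. Saygin et al., "Robust architecture for programmable universal unitaries," arXiv:1906.06748.

[8] S. Pai, B. Bartlett, O. Solgaard and D. A. B. Miller, "Matrix optimization on universal unitary photonic devices," *Phys. Rev. Applied* 11, 064044 (2019).

[9] B. Zhang and Q. Zhuang, "Entanglement formation in continuous-variable random quantum networks," arXiv:2005.12934.

[10] L. Shou, J. T. Iosue, Y.-X. Wang, V. Galitski and A. V. Gorshkov, "Depth dependence of entanglement and circuit complexity in random linear optical networks," arXiv:2604.14277.

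[11] L. Shou and A. Vikram, "Depth-3 volume-law entanglement in many-body dynamics on graphs," arXiv:2612.00128.

[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.* 67, 251 (1936).

[13] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Comput. Complexity* 6, 312 (1996).

[14] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Commun. Math. Phys.* 104, 1 (1986).

[15] C. Kipnis, C. Marchioro and E. Presutti, "Heat flow in an exactly solvable model," *J. Stat. Phys.* 27, 65 (1982).

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81).

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).
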